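# The Sharp Step-Size for Iterative Projection in Structured Sparsity Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine the exact range of step-sizes for the semi-implicit iteration that computes the projection associated with a sum-of-norms penalty. Extending a result of Chambolle, Rosasco, Mosci, Santoro, Verri and Villa proved that this iteration converges when $\eta\|\mathcal J\mathcal J^T\|\le 1$, where $\eta$ is the step-size and $\mathcal J$ is the operator defining the penalty. We show that the optimal constant is $3/2$. If $\eta\|\mathcal J\mathcal J^T\|\le 3/2$, the approximate projections converge in norm, with a rate, in arbitrary Hilbert spaces and from every feasible starting point. For every larger value there is a finite dimensional problem on which the iteration, started at zero, enters a nonconstant periodic orbit after one step. For total variation denoising, convergence follows for all step-sizes up to $3/16$.

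## 1 Introduction

In this paper we study how large the step-size can be in the inner loop of iterative projection methods for structured sparsity.

Many regularization schemes minimize a smooth data term plus a sum of norms $J(f)=\sum_k\|\mathcal J_kf\|$. Rosasco, Mosci, Santoro, Verri and Villa [9] treat all of them by one procedure, which alternates a gradient step with a projection on a multiple of $\partial J(0)$. For overlapping groups or total variation this projection has no closed form. The result that makes the procedure applicable is then Theorem 2 of [9]: a semi-implicit dual iteration computes the projection whenever $\eta\kappa\le1$, where $\kappa=\|\mathcal J\mathcal J^T\|$.

The iteration is due to Chambolle [5], who considered the discrete gradient, for which $\kappa\le 8$. He proved convergence for $\eta\le1/8$ and remarked that in practice the limit seems to be $1/4$, which suggests the condition $\eta\kappa<2$. The more recent Hilbert space analysis of Hilb and Langer [8] still assumes $\eta\kappa<1$. The range $\eta\kappa<2$ is known for a different scheme, dual projected gradient descent [1, 6], which can also be accelerated [3]. Those results do not apply to the semi-implicit iteration, and we know of no published guarantee for it beyond $\eta\kappa=1$.

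In this work we show that the correct constant is neither $1$ nor $2$. The iteration converges for all penalties and all data **if and only if $\eta\kappa\le3/2$**. The proofs in [5, 9] show that the dual objective decreases at each step. We use instead an energy involving two consecutive iterates, with a correction for the curvature of the constraint set. Energies of several iterates have been used to enlarge step-size ranges for other methods, see for example [2]. For the converse we prescribe periodic scalar trajectories and then find an operator that generates them. Here we borrow two ideas: the interpolation of symmetric operators [4], and the averaging of cycles over their shifts [7].

The paper is organized as follows. Section 2 fixes the notation and states the results, whose proofs are collected in Appendix A. Section 3 gives the consequence for the complete algorithm of [9], Section 4 contains examples, and Section 5 concludes.

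## 2 Iterative Projection Algorithm

We first recall the problem and the iteration. We then state the convergence theorem and its converse, and describe the energy behind the former.

### 2.1 Setting

Let $\mathcal H$ and $\mathcal G_1,\dots,\mathcal G_p$ be nonzero real Hilbert spaces, let $\mathcal J_k:\mathcal H\to\mathcal G_k$ be bounded linear operators, and set
$$J(f)=\sum_{k=1}^p\|\mathcal J_kf\|.$$
We give $\mathcal G=\prod_k\mathcal G_k$ the product inner product and write $\mathcal J=(\mathcal J_1,\dots,\mathcal J_p)$ and $\kappa=\|\mathcal J\mathcal J^T\|$. Let
$$\mathcal B=\{v\in\mathcal G:\|v_k\|\le1\ \ \forall k\},\qquad K=\mathcal J^T\mathcal B=\partial J(0).$$
The set $\mathcal B$ is convex and weakly compact, so $K$ is closed and convex. For $g\in\mathcal H$ and $\lambda>0$, the projection of $g$ on $\lambda K$ is $\pi_{\lambda K}(g)=\lambda\mathcal J^Tv^*$, where $v^*$ is any minimizer of $\|\lambda\mathcal J^Tv-g\|$ on $\mathcal B$.

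### 2.2 Algorithm

Given $\eta>0$ and $v^0\in\mathcal B$, the iteration of [9, Theorem 2] is
$$v_k^{q+1}=\frac{v_k^q-h_k^q}{1+\|h_k^q\|},\qquad h^q=\eta\,\mathcal J(\mathcal J^Tv^q-g/\lambda).\tag{1}$$
All iterates belong to $\mathcal B$. The vector $h^q$ is the gradient at $v^q$ of
$$D(v)=\tfrac\eta2\|\mathcal J^Tv-g/\lambda\|^2-\tfrac\eta2\|\mathcal J^Tv^*-g/\lambda\|^2 .$$
We write $D_q=D(v^q)$ and introduce the duality gap
$$\Gamma_q=\sum_k\big(\|h_k^q\|+\langle h_k^q,v_k^q\rangle\big).$$
Optimality of $v^*$ and convexity of $D$ give
$$\frac{\eta}{2\lambda^2}\|\lambda\mathcal J^Tv^q-\pi_{\lambda K}(g)\|^2\le D_q\le\langle h^q,v^q-v^*\rangle\le\Gamma_q.\tag{2}$$

### 2.3 The Sharp Step-Size

**Theorem 1** *Let $\eta\kappa\le 3/2$ and $v^0\in\mathcal B$. Then $\lambda\mathcal J^Tv^q$ converges in norm to $\pi_{\lambda K}(g)$, and for all $q\ge1$*
$$\|\lambda\mathcal J^Tv^{q+1}-\pi_{\lambda K}(g)\|^2\le\frac{14\lambda^2(2p+\Gamma_0)}{\eta\sqrt q}.$$
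*If $\eta\kappa<3/2$, the right hand side can be replaced by $C/q$, where $C$ depends only on $p,\mathcal J,\eta,\lambda$ and an upper bound on $\|g\|$.*

The constant cannot be increased, even with scalar blocks, an invertible operator and the initialization $v^0=0$ used in [9].

**Theorem 2** *For every $L>3/2$ there exist an integer $p$, an invertible matrix $\mathcal J\in\mathbb R^{p\times p}$ with $\|\mathcal J\mathcal J^T\|=L$, and $g\in\mathbb R^p$ with the following property. For $\mathcal G_k=\mathbb R$, $\eta=\lambda=1$ and $v^0=0$, the sequence $(v^q)_{q\ge1}$ given by (1) is periodic and nonconstant. In particular, $\lambda\mathcal J^Tv^q$ does not converge.*

### 2.4 A Two-Step Energy

Set $e^q=v^q-v^{q+1}$. For a given block $k$, write $b=v_k^{q+1}$ and $h_k^q=ru$, where $r\ge0$ and $u$ is a unit vector (arbitrary if $r=0$). Define
$$z_k^q=r\Big[\|b\|^2u-\langle u,b\rangle b+\Big(\frac1{16}+\frac r3\Big)\big(\|b\|^2-\langle u,b\rangle^2\big)b\Big].\tag{3}$$
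This correction vanishes when $u$ and $b$ are parallel, so it is absent for scalar blocks. The energy is
$$\Phi_q=2(D_q+D_{q+1})+\langle h^q,e^q\rangle-\langle z^q,h^{q+1}\rangle .$$
Its decrease is measured by
$$\chi_q=\sum_k\|h_k^q\|^2\big(1-\|v_k^{q+1}\|^2\big),\qquad w^q=e^{q+1}-e^q+\tfrac12z^{q+1}.$$

**Proposition 1** *If $\eta\kappa\le3/2$, then for all $q\ge0$*
$$\Phi_q-\Phi_{q+1}\ge\tfrac14\chi_q+\big(\tfrac32-\eta\kappa\big)\|w^q\|^2,\tag{4}$$
$$4D_{q+1}\le\Phi_q\le9\Gamma_q.\tag{5}$$

## 3 An Algorithmic Issue: Truncating the Inner Loop

Consider the minimization of $F+2\tau J$, with $F$ convex and differentiable. For $\sigma>0$ let $B_\sigma=I-\frac1{2\sigma}\nabla F$ and $\lambda=\tau/\sigma$. The minimizers are the fixed points of $(I-\pi_{\lambda K})\circ B_\sigma$. Moreover, if $bI\preceq\nabla^2F\preceq aI$ with $b>0$ and $\sigma=(a+b)/4$, then $B_\sigma$ is a contraction with constant $(a-b)/(a+b)$ [9, Theorem 1 and Proposition 1].

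In practice one computes
$$g^n=B_\sigma(f^n),\qquad f^{n+1}=g^n-\lambda\mathcal J^Tv^{q_n},$$
where $v^{q_n}$ results from $q_n\ge2$ steps of (1) with $g=g^n$. Each inner run may start anywhere in $\mathcal B$, so warm starts are allowed.

**Corollary 1** *Let $B_\sigma$ be a contraction with constant $L_\sigma<1$, and let $f^*$ be the minimizer. If $\eta\kappa\le3/2$, there is a constant $C$ such that*
$$\|f^{n+1}-f^*\|\le L_\sigma\|f^n-f^*\|+Cq_n^{-1/4}\qquad\forall n.$$
*The exponent $1/4$ can be replaced by $1/2$ if $\eta\kappa<3/2$. In particular, $f^n\to f^*$ whenever $q_n\to\infty$. For every value of $\eta\kappa$ above $3/2$, this last conclusion fails on some problem.*

## 4 Examples

### 4.1 Composite Absolute Penalties

Let $J(f)=\sum_kc_k\|f_{\mathcal I_k}\|$ on $\mathbb R^d$, with positive weights $c_k$ and possibly overlapping groups $\mathcal I_k$. The matrix $\mathcal J^T\mathcal J$ is diagonal, and Theorem 1 applies when
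$$\eta\,\max_j\sum_{k:\,j\in\mathcal I_k}c_k^2\le\frac32 .$$

### 4.2 Total Variation-based Image Denoising

For the forward difference gradient on a $d$-dimensional grid one has $\kappa\le4d$. Hence (1) converges for $\eta\le3/(8d)$, for both isotropic and anisotropic total variation. For images this gives $\eta\le3/16$, in place of the bound $1/8$ of [5].

## 5 Conclusions

Over the class of penalties considered in [9], the semi-implicit projection iteration is guaranteed to converge exactly when $\eta\|\mathcal J\mathcal J^T\|\le3/2$. The sharpness refers to this whole class. The operator in Theorem 2 is not constructed as a discrete gradient, and a particular operator may tolerate longer steps. We do not claim that the rates in Theorem 1 are optimal.

## A Proofs

### A.1 Convergence

We begin with one step in one block, and write $|\cdot|$ for the norm of that block. The step maps $a$, with $|a|\le1$, to $b=(a-h)/(1+r)$, where $h=ru$ and $|u|=1$. Put
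$$\rho=\frac r{1+r},\qquad e=a-b,\qquad\beta=2\langle h,e\rangle,\qquad\chi=r^2(1-|b|^2).$$
Then $e=r(u+b)=\rho(u+a)$. Computing $\beta$ from each of these two expressions gives
$$\beta=|e|^2+\chi,\qquad\chi=r|e|^2+r\rho(1-|a|^2).\tag{6}$$
The first identity is the one underlying the descent proof in [5]. We also set
$$s=|b|,\quad x=\langle u,b\rangle,\quad\xi=1+x,\quad m=\sqrt{s^2-x^2},\quad\nu=\big(\tfrac1{16}+\tfrac r3\big)m^2 .$$
With this notation, (3) reads $z=r(y+\nu b)$, where $y=s^2u-xb$.

**Lemma 1** *We have $0\le\nu\le\xi$, and:*

1. *$|z|^2\le\frac{10}9r^2s^2m^2$ and $|z|\le|e|$;*
2. *$\langle z,b\rangle\ge\frac1{16}rs^2m^2+\frac3{10}|z|^2$;*
3. *$\langle z,a\rangle\ge0$ and $\langle z,e\rangle\ge0$;*
4. *$\langle z,h\rangle\ge\frac34|z|^2-\frac13\chi$;*
5. *$\langle z,\frac32e-2h\rangle+\frac38|z|^2\le\frac23r|e|^2$.*

**Proof 1 (Lemma 1)** The vector $u+b$ has component $\xi$ along $u$, and its orthogonal component has norm $m$. Hence $|e|^2=r^2(m^2+\xi^2)$, and by (6)
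$$r^3m^2\le r|e|^2\le\chi .$$
Since $a=(1+r)(u+b)-u$, the bound $|a|\le1$ becomes
$$(1+r)^2m^2+\big((1+r)\xi-1\big)^2\le1 .$$
It follows that $(1+r)m\le1$ and $(1+r)m^2\le2\xi$. Therefore
$$\nu\le\tfrac13(1+r)m^2\le\min\{m/3,\ \xi\}.\tag{7}$$
Direct computation gives $\langle y,b\rangle=0$, $\langle y,u\rangle=m^2$ and $|y|^2=s^2m^2$. Thus $|z|^2=r^2s^2(m^2+\nu^2)$, and item 1 follows from (7).

Item 2 follows from item 1 and $\langle z,b\rangle=\frac1{16}rs^2m^2+\frac13r^2s^2m^2$.

For item 3, note that $a=(1+r)b+ru$, that $\langle b,a\rangle=(|a|^2-r\langle u,a\rangle)/(1+r)\ge-\rho$, and that $|e|\le2\rho$. By (7), $\nu\rho\le rm^2/3$. Hence
$$\langle z,a\rangle\ge r(rm^2-\nu\rho)\ge0,\qquad\langle z,e\rangle\ge r(rm^2-2\nu\rho)\ge0 .$$

For item 4, combine item 1 with
$$\langle z,h\rangle=r^2(m^2+\nu x)\ge\tfrac{15}{16}r^2m^2-\tfrac13r^3m^2 .$$

Finally, $\frac32e-2h=\frac r2(3b-u)$, so the left hand side of item 5 equals
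$$r^2\Big[\tfrac32\nu s^2-\tfrac12m^2-\tfrac12\nu x+\tfrac38s^2(m^2+\nu^2)\Big]\le r^2\Big[2\nu-\tfrac18m^2-\tfrac12\nu\xi+\tfrac38\nu^2\Big].$$
Since $\nu\le\xi$, this is at most $r^2(2\nu-m^2/8)=\frac23r^3m^2\le\frac23r|e|^2$. ∎

Next we consider two consecutive steps in the same block. Primes refer to the second step, which starts at $a'=b$. The vectors $h$ and $h'$ are arbitrary. We will use
$$h'=(1+r')e'-r'b.\tag{8}$$

**Lemma 2** *For any two consecutive steps,*
$$\big\langle z',\tfrac32e'-2h'\big\rangle+\tfrac38|z'|^2-\big\langle e'+\tfrac12z',\,3e-2h\big\rangle+\langle z,h'\rangle\le\tfrac54\chi+\tfrac32\chi'.$$

**Proof 2 (Lemma 2)** We bound from below
$$E=\big\langle e'+\tfrac12z',\,3e-2h\big\rangle-\langle z,h'\rangle .$$
Put $\varepsilon=1-s^2$, $d=|u'+b|$ and $\mu=\sqrt{1-x^2}$. By (8) and Lemma 1.2,
$$\begin{aligned}-\langle z,h'\rangle&=-\langle z,e'\rangle+r'\big(\langle z,b\rangle-\langle z,e'\rangle\big)\\&\ge-\langle z,e'\rangle+\tfrac1{16}r\rho's^2m^2-\tfrac56r'|e'|^2 .\end{aligned}\tag{9}$$
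Here we used $r'\ge\rho'$ and $\frac3{10}|z|^2-\langle z,e'\rangle\ge-\frac56|e'|^2$.

We have $3e-2h=r(u+3b)$, so that
$$3e-2h-z=r\big(\varepsilon u+(2+\xi-\nu)b\big),\qquad 2\le2+\xi-\nu\le4 .$$
Since $e'=\rho'(u'+b)$ and $\langle u'+b,b\rangle=(d^2-\varepsilon)/2$, we get
$$\langle e',3e-2h-z\rangle\ge r\rho'(d^2-\varepsilon d-2\varepsilon).\tag{10}$$

Now write $u+3b=(u-xb)+(3+x)b$, and note that $|u-xb|\le\mu$. Lemma 1 applied to the second step gives $\langle z',b\rangle\ge0$ and $|z'|\le\rho'd$. Hence
$$\tfrac12\langle z',3e-2h\rangle\ge-\tfrac12r\rho'\mu d.\tag{11}$$

We add (9), (10) and (11), and use $s^2m^2=(1-\varepsilon)(\mu^2-\varepsilon)\ge\mu^2-2\varepsilon$. Minimizing over $d$ then gives
$$\begin{aligned}E+\tfrac56r'|e'|^2&\ge r\rho'\Big[d^2-\big(\varepsilon+\tfrac\mu2\big)d+\tfrac{\mu^2}{16}-\tfrac{17}8\varepsilon\Big]\\&\ge-r\rho'\Big[\tfrac{\varepsilon^2}4+\tfrac{\varepsilon\mu}4+\tfrac{17}8\varepsilon\Big]\ge-\tfrac{21}8r\rho'\varepsilon .\end{aligned}$$
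Because $(21/8)^2<4\cdot\frac54\cdot\frac32$, we have
$$\tfrac{21}8r\rho'\varepsilon\le\tfrac54r^2\varepsilon+\tfrac32\rho'^2\varepsilon=\tfrac54\chi+\tfrac32\rho'^2\varepsilon .$$
By Lemma 1.5, the left hand side of the claim is thus at most $\frac54\chi+\frac32(\rho'^2\varepsilon+r'|e'|^2)$. The second identity in (6) shows that $\rho'^2\varepsilon+r'|e'|^2\le\chi'$. ∎

We can now prove the energy inequality.

**Proof 3 (Proposition 1)** We drop the index $q$ and use primes for the following indices. The vectors $e,h,z,w$ now belong to $\mathcal G$, and $\beta,\chi$ are summed over the blocks. Let $A=\eta\mathcal J\mathcal J^T$ and $\alpha=\langle e,Ae\rangle$. Since $D$ is quadratic,
$$Ae=h-h',\qquad\alpha=\beta-2(D-D').\tag{12}$$
Let $Q=\frac32I-A$ and $\Delta=e'-e$. From $(\frac32-\eta\kappa)I\preceq Q\preceq\frac32I$ we obtain
$$\big(\tfrac32-\eta\kappa\big)\|w\|^2\le\langle w,Qw\rangle\le\langle\Delta,Q\Delta\rangle+\langle z',Q\Delta\rangle+\tfrac38\|z'\|^2 .$$
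By (12) and the symmetry of $A$,
$$\langle\Delta,Q\Delta\rangle=\tfrac32\big(\|e\|^2+\|e'\|^2\big)-\alpha-\alpha'-\beta'-\langle e',3e-2h\rangle,$$
$$Q\Delta=\big(\tfrac32e'-2h'\big)+h''-\tfrac12(3e-2h).$$
We substitute these expressions and apply Lemma 2 in every block. Using (6) and (12),
$$\begin{aligned}\langle w,Qw\rangle&\le\tfrac32\big(\|e\|^2+\|e'\|^2\big)-\alpha-\alpha'-\beta'+\tfrac54\chi+\tfrac32\chi'+\langle z',h''\rangle-\langle z,h'\rangle\\&=2(D-D'')+\tfrac12(\beta-\beta')-\tfrac14\chi+\langle z',h''\rangle-\langle z,h'\rangle\\&=\Phi-\Phi'-\tfrac14\chi .\end{aligned}$$
This proves (4).

For the lower bound in (5), (12) gives
$$\Phi=4D'+\tfrac32\beta-\langle e-z,Ae\rangle-\langle z,h\rangle .$$
Since $0\preceq A\preceq\frac32I$,
$$\langle e-z,Ae\rangle\le\big\langle e-\tfrac z2,A(e-\tfrac z2)\big\rangle\le\tfrac32\big\|e-\tfrac z2\big\|^2 .$$
Therefore
$$\Phi-4D'\ge\tfrac32\chi+\big\langle z,\tfrac32e-h\big\rangle-\tfrac38\|z\|^2 .$$
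In each block $\frac32e-h=\frac12h+\frac32rb$. By items 2 and 4 of Lemma 1, the right hand side is at least $\frac43\chi\ge0$.

For the upper bound, let $\gamma=r(1+\langle u,a\rangle)$ be the contribution of a block to $\Gamma$. In that block $\langle h,e\rangle=\rho\gamma$, so summing gives $\beta\le2\Gamma$. From $\alpha\le\frac32\beta$ and (12) we get $D'\le D+\beta/4$. By items 1 and 4 of Lemma 1,
$$-\langle z,h'\rangle=-\langle z,h\rangle+\langle z,Ae\rangle\le\tfrac13\chi+\tfrac32\|e\|^2\le\tfrac32\beta .$$
Together with (2), this gives $\Phi\le4D+\frac52\beta\le9\Gamma$. ∎

**Proof 4 (Theorem 1)** In each block $\gamma\le2r$, so $\rho\ge\gamma/(2+\gamma)$. Moreover $\beta=2\rho\gamma$ and $|e|^2\le2\rho\gamma/(1+r)$, whence $\chi\ge2\rho^2\gamma$. The functions $\gamma^2/(2+\gamma)$ and $\gamma^3/(2+\gamma)^2$ are convex and increasing on $[0,\infty)$. Writing $\beta_q=2\langle h^q,e^q\rangle$, Jensen's inequality gives
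$$\beta_q\ge\frac{2\Gamma_q^2}{2p+\Gamma_q},\qquad\chi_q\ge\frac{2\Gamma_q^3}{(2p+\Gamma_q)^2}.\tag{13}$$
By Proposition 1, $\Phi_q$ is nonnegative and nonincreasing, and
$$\Phi_q-\Phi_{q+1}\ge\frac{\Phi_q^3}{18(18p+\Phi_0)^2}.$$
As long as $\Phi_{q+1}>0$, this implies $\Phi_{q+1}^{-2}-\Phi_q^{-2}\ge\frac19(18p+\Phi_0)^{-2}$. Hence
$$\Phi_q\le\frac{3(18p+\Phi_0)}{\sqrt q}\le\frac{27(2p+\Gamma_0)}{\sqrt q}.$$
The first assertion follows from (2) and (5).

Now let $\eta\kappa<3/2$. We claim that in each block, with $\delta=|h'-h|$ and $w=e'-e+z'/2$,
$$\langle e,h+h'\rangle\ge\tfrac19\beta-\tfrac1{54}\delta|e|-|w|(27|e|+\delta)-(1+r')|w|^2 .\tag{14}$$
Note that $r'\le r+\delta$.

Suppose first that $r\le27|e|$. By Lemma 1.4, $\langle e'+z'/2,h'\rangle\ge\beta'/2-\chi'/6\ge0$. Thus $\langle e,h'\rangle\ge-|w|r'$, and (14) follows.

Suppose next that $r>27|e|$. Since $2r\langle e,b\rangle=|e|^2-\chi$,
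$$r'\langle e,b\rangle\le\tfrac12|e|^2+\tfrac1{54}\delta|e| .$$
Lemma 1.3 gives $\langle e,e'\rangle\ge|e'|^2-\langle w,e'\rangle\ge\frac12(|e'|^2-|w|^2)$, and Lemma 1.1 gives $|e|^2\le\frac92|e'|^2+2|w|^2$. Hence
$$(1+r')\langle e,e'\rangle\ge\tfrac19|e|^2-(1+r')|w|^2 .$$
Now (14) follows from (8) and (6).

Let $R=\sup_{v\in\mathcal B}\|\nabla D(v)\|$. We sum (14) over the blocks and use $\|h^{q+1}-h^q\|\le\frac32\|e^q\|$. With $C_1=9\cdot29^2+1+R$,
$$2(D_q-D_{q+1})\ge\tfrac19\beta_q-\tfrac1{36}\|e^q\|^2-29\|w^q\|\|e^q\|-(1+R)\|w^q\|^2\ge\tfrac1{18}\beta_q-C_1\|w^q\|^2 .$$
Set $\theta=(\frac32-\eta\kappa)/C_1$ and $\Psi_q=\Phi_q+2\theta D_q$, so that $\Phi_q\le\Psi_q\le10\Gamma_q$. By (4) and (13), $\Psi_q$ is nonincreasing and
$$\Psi_q-\Psi_{q+1}\ge\frac{\theta\beta_q}{18}\ge\frac{\theta\,\Psi_q^2}{90(20p+\Psi_0)} .$$
Taking reciprocals as before yields $\Psi_q\le900(2p+\Gamma_0)/(\theta q)$. Since $\Gamma_0\le2\sqrt p\,R$, the second assertion follows from (2) and (5). ∎

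### A.2 Sharpness

Throughout this part $L>3/2$ is fixed and all blocks are scalar. For $a,b\in(-1,1)$, the only $h$ with $b=(a-h)/(1+|h|)$ is
$$\psi(a,b)=\frac{a-b}{1+b\,\mathrm{sign}(a-b)} .$$
Let $N\ge3$ be odd. A *loop* is a sequence $v\in(-1,1)^{\mathbb Z_N}$. We attach to it the sequences
$$h_t=\psi(v_t,v_{t+1}),\qquad e_t=v_t-v_{t+1}=h_t+|h_t|v_{t+1}.$$
Each coordinate of the counterexample will jump from $0$ to a loop and then follow it. The task is to choose the loops so that one positive definite matrix of norm $L$ generates all of them.

**Lemma 3** *Let $\phi\in\mathbb R^{\mathbb Z_N}$ take both signs, and put $a(\phi)=-\sum_t\phi_t/\sum_t|\phi_t|$. For each $\epsilon>0$ there is a loop with $h=\epsilon\phi$. As $\epsilon\to0$, it satisfies $v_t\to a(\phi)$ and $e/\epsilon\to\phi+a(\phi)|\phi|$.*

**Proof 5 (Lemma 3)** The map $v\mapsto(v-\epsilon\phi_t)/(1+\epsilon|\phi_t|)$ takes a convex combination of $v$ and $-\mathrm{sign}\,\phi_t$, and preserves $(-1,1)$. Since both signs occur, the composition over a period maps $[-1,1]$ into $(-1,1)$. Its fixed point gives the loop. We have $e=O(\epsilon)$, and $\sum_te_t=0$ reads $\sum_t\phi_t+\sum_t|\phi_t|v_{t+1}=0$. Both limits follow. ∎

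Write $\hat h(\omega)=\sum_th_t\exp(-i\omega t)$. For a pair of real sequences $(h,e)$, define
$$Z=\exp(i\omega/2)\,\hat h\,\overline{\hat e},\qquad U=\frac{\mathrm{Re}\,Z}{\cos(\omega/2)},\qquad Y=\frac L2\,\frac{\mathrm{Im}\,Z}{\sin(\omega/2)}-|\hat h|^2 .$$
For summable sequences on $\mathbb Z$ we take $\omega\in(0,\pi)$. For sequences on $\mathbb Z_N$ we take $\omega$ in
$$\Omega_N=\{2\pi j/N:1\le j\le(N-1)/2\}.$$
In the latter case, adding constants to $h$ or $e$ changes nothing. The next lemma is where the number $3/2$ enters.

**Lemma 4** *There exist an odd $N\geq 3$ and a loop $v^\circ$ such that $U<0<U+Y$ at every $\omega\in\Omega_N$.*

**Proof 6 (Lemma 4)** For $\gamma>0$, let $\theta=1/(1+\gamma)$ and
$$(k_{-1},k_0,k_1,k_2)=(1,\ 3,\ -3-4\gamma,\ -1-\gamma),$$
with $k_t=0$ otherwise. Define $\phi_t=\sum_{j\in\mathbb Z}\theta^{|j|}k_{t-3j}$. Then
$$\phi_{3j}=3\theta^{|j|},\qquad\phi_{3j+1}<0,\qquad\phi_{3j+2}=\theta^{|j+1|}-(1+\gamma)\theta^{|j|}\le0 .$$
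For the pair $(h,e)=(\phi,\phi+|\phi|)$ we therefore have $\hat h=P\hat k$ and $\hat e=6P$, where
$$P(\omega)=\sum_j\theta^{|j|}\exp(-3ij\omega)\ge\frac{1-\theta}{1+\theta}>0 .$$
With $c=\cos\omega$,
$$\exp(i\omega/2)\,\hat k=-\gamma\cos(\omega/2)(3+2c)+i\sin(\omega/2)\big[4(2+c)+\gamma(5+2c)\big].$$
Consequently, uniformly in $\omega$,
$$U/P^2=-6\gamma(3+2c),$$
$$\begin{aligned}Y/P^2&=12L(2+c)-8(1-c)(2+c)^2+O(\gamma)\\&=4(2+c)\Big[3\big(L-\tfrac32\big)+2\big(c+\tfrac12\big)^2\Big]+O(\gamma).\end{aligned}$$
Since $L>3/2$, we can fix $\gamma$ so small that $-U$ and $U+Y$ have a positive lower bound on $(0,\pi)$.

Now $Z=\sum_{s,t}h_se_t\exp(-i(s-t-\frac12)\omega)$. For every integer $n$, both
$$\frac{\cos((n-\frac12)\omega)}{\cos(\omega/2)}\qquad\text{and}\qquad\frac{\sin((n-\frac12)\omega)}{\sin(\omega/2)}$$
are bounded in absolute value by $|2n-1|$. So $U$ and $Y$ depend continuously on $h$ and $e$, uniformly in $\omega$, for the norm $\sum_t(1+|t|)|h_t|$. We may thus truncate $\phi$ to a finitely supported sequence, still positive at $0$, and keep a positive lower bound.

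For large odd $N$, regard the truncated $\phi$ as a sequence on $\mathbb Z_N$ and put $\phi^N=\phi-N^{-1/2}$. It takes both signs, and
$$\sum_t\phi_t^N=-\sqrt N+O(1),\qquad\sum_t|\phi^N_t|=\sqrt N+O(1).$$
Hence $a(\phi^N)\to1$. Up to an additive constant, $\phi^N+a(\phi^N)|\phi^N|$ is supported on the support of $\phi$, where it converges to $\phi+|\phi|$. For large $N$, the pair $(\phi^N,\phi^N+a(\phi^N)|\phi^N|)$ thus satisfies $U<0<U+Y$ on $\Omega_N$. We fix such an $N$ and apply Lemma 3 with $\epsilon$ small. This suffices because $U$ and $Y$ are homogeneous of degree two in $(h,e)$. ∎

From now on $N$ is fixed. Let $W_0$ be the space of real sequences on $\mathbb Z_N$ with zero mean, and let $W=\mathbb R\oplus W_0$. Denoting means by bars, we associate with a loop the vectors
$$V=\big(-\bar v,\ (v_t-\bar v)_t\big),\qquad H=\big(\psi(0,v_1)-\bar h,\ (h_t-\bar h)_t\big)$$
of $W$. Their first coordinates describe the initial step from $0$ to $v_1$. Define the following operators on $W$:
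$$S(v)=HV^T-VH^T,\qquad M(v)=\tfrac L2(HV^T+VH^T)-HH^T.$$
We seek finitely many loops with $\sum S=0$ and $\sum M\succ0$. As a first step we allow real weights and limits. Let $\mathcal K$ be the closed convex cone generated by the pairs $(S(v),M(v))$.

**Lemma 5** *For every loop $v$ there is $(S,M)\in\mathcal K$ with $S(v)+S=0$ and $M(v)+M\succ0$.*

**Proof 7 (Lemma 5)** Relative to $\mathbb R\oplus W_0$, a symmetric or skew operator consists of a *corner* entry, a *mixed column* in $W_0$, and a *lower block* acting on $W_0$.

Sum $(S,M)$ over the $N$ cyclic shifts of a loop. The lower blocks of the sums are real circulant operators. Since $\hat e=(1-\exp(i\omega))\hat v$, we have $\hat h\,\overline{\hat v}=Z/(2i\sin(\omega/2))$. The eigenvalues of the two lower blocks on the vector $(\exp(i\omega t))_t$ are therefore
$$2i\,\mathrm{Im}(\hat h\,\overline{\hat v})=-i\cot(\omega/2)\,U,\qquad L\,\mathrm{Re}(\hat h\,\overline{\hat v})-|\hat h|^2=Y.\tag{15}$$

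*Single frequencies.* For $\omega\in\Omega_N$, let $\phi_t=\cos\omega t-\vartheta$ and $a=a(\phi)$. At $\vartheta=0$ we have $a=0$, and the pair $(\phi,\phi+a|\phi|)$ has $U=|\hat\phi|^2$ and $U+Y=\frac L2|\hat\phi|^2$. Fix $\vartheta>0$ so small that both numbers remain positive at $\omega$ and $a\in(0,1)$. Lemma 3 gives loops $v^{\omega,\epsilon}$ with $U>0$ and $U+Y>0$ at $\omega$, for all small $\epsilon$. At the other points of $\Omega_N$ they have $\hat h=0$, and hence $U=Y=0$.

*The corner.* A constant loop $v\equiv x\in(0,1)$ has $S=0$. The only nonzero entry of its $M$ is the corner
$$\frac{x^2}{1-x}\Big(L-\frac1{1-x}\Big),$$
which takes both signs as $x$ varies. So the corner of $M$ can be changed arbitrarily within $\mathcal K$.

*The mixed column.* For $v^{\omega,\epsilon}$, Lemma 3 shows that the $W_0$ components of $V/\epsilon$ and $H/\epsilon$ have limits $V^1$ and $H^1$ as $\epsilon\to0$. The first coordinates of $V$ and $H$ tend to $-a$ and $-a/(1-a)$. Divide $(S,M)$ by $\epsilon$, remove the corner, and pass to the limit. We obtain an element of $\mathcal K$ whose two lower blocks vanish and whose skew part has mixed column
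$$y^\omega=-aH^1+\frac a{1-a}V^1 .$$
By (15) and $U>0$, the number $\hat H^1\overline{\hat V^1}$ is not real at $\omega$. Hence $\hat y^\omega(\omega)\ne0$.

Shifting the loop shifts $y^\omega$, and the $N$ shifts of $y^\omega$ sum to zero. Their nonnegative combinations thus form a shift invariant linear subspace, which contains $\cos\omega t$ and $\sin\omega t$. Letting $\omega$ vary, we conclude that $\mathcal K$ contains elements with vanishing lower blocks and any prescribed skew mixed column.

*Conclusion.* Start with the sum over all shifts of $v$. Add a multiple of the corresponding sum for $v^\circ$, so large that the totals satisfy $U<0<U+Y$ on $\Omega_N$. For each $\omega$, add the positive multiple of the corresponding sum for $v^{\omega,\epsilon}$ that makes the total $U(\omega)$ zero. The total $U+Y$ stays positive, so now $U=0$ and $Y>0$ on $\Omega_N$. By (15), the skew lower block vanishes and the symmetric lower block is positive definite.

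Next cancel the skew mixed column, which makes the whole skew part zero. Finally increase the corner until the symmetric part is positive definite, as the Schur complement criterion allows. Everything added to $(S(v),M(v))$ belongs to $\mathcal K$. ∎

We now remove the limits and the real weights.

**Lemma 6** *There are finitely many loops $v^{(1)},\dots,v^{(p)}$, not necessarily distinct, with $\sum_kS(v^{(k)})=0$ and $\sum_kM(v^{(k)})\succ0$.*

**Proof 8 (Lemma 6)** Let $\mathcal S$ be the linear span of all $S(v)$, which is finite dimensional. By Lemma 5, the convex cone generated by the $S(v)$ is dense in $\mathcal S$, and so it equals $\mathcal S$. Choose finitely many loops $\ell_j$ such that the nonnegative combinations of the $S(\ell_j)$ include a basis of $\mathcal S$ and its negative. Then every $X\in\mathcal S$ is such a combination, with coefficients $O(\|X\|)$.

By Lemma 5, $\mathcal K$ contains a pair $(0,M_0)$ with $M_0\succ0$. Approximate it by a finite nonnegative combination of generators, and cancel the small skew error with the $\ell_j$. After enlarging the family $(\ell_j)$, we obtain $c_j\ge0$ with
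$$\sum_jc_jS(\ell_j)=0,\qquad M_1:=\sum_jc_jM(\ell_j)\succ0 .$$

The map $S$ is continuous on $(-1,1)^{\mathbb Z_N}$ and vanishes at $0$. It is smooth off the finitely many hyperplanes $v_1=0$ and $v_t=v_{t+1}$. The ranges of its differentials at smooth points span $\mathcal S$. Indeed, let a linear functional annihilate all of them. Its composition with $S$ is constant on each of finitely many cells, hence identically zero by continuity.

For some $n$, the sum of $S$ over $n$ independent loops is therefore a submersion at some point. So there are a compact set $\mathcal C$ of loops and a ball in $\mathcal S$, with center $X_0$ and radius $\delta>0$, whose points are all sums of $n$ values of $S$ on $\mathcal C$. Fix an integer $l$ with $l\delta>\sum_j\|S(\ell_j)\|$. Sums of $ln$ values of $S$ on $\mathcal C$ cover the ball with center $lX_0$ and radius $l\delta$.

Write $-lX_0=\sum_jd_jS(\ell_j)$ with $d_j\ge0$. For $T>0$, take $\lfloor Tc_j+d_j\rfloor$ copies of each $\ell_j$. Their total $S$ is at distance less than $l\delta$ from $-lX_0$, so it is cancelled exactly by $ln$ further loops from $\mathcal C$. The total $M$ is $TM_1+O(1)$, which is positive definite for large $T$. ∎

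It remains to construct the operator. This is an instance of symmetric interpolation [4], and we give the argument in full.

**Proof 9 (Theorem 2)** Take the loops of Lemma 6. Adding zero loops if necessary, assume $p>N=\dim W$. Let $\mathbf V,\mathbf H:W\to\mathbb R^p$ be the linear maps whose rows are the vectors $V$ and $H$ of these loops. Lemma 6 says that $G=\mathbf H^T\mathbf V$ is symmetric and $LG\succ\mathbf H^T\mathbf H$. In particular, $G\succ0$ and $\mathbf V$ is injective.

The matrix $A_0=\mathbf HG^{-1}\mathbf H^T$ is positive semidefinite and satisfies
$$A_0\mathbf V=\mathbf H,\qquad\|A_0\|=\|G^{-1/2}\mathbf H^T\mathbf HG^{-1/2}\|<L .$$
Let $\Pi\ne0$ be the orthogonal projector on the orthogonal complement of the range of $\mathbf V$. By continuity there is $c>0$ such that $A=A_0+c\Pi$ has norm $L$. We still have $A\mathbf V=\mathbf H$. Moreover $A\succ0$: if $\langle x,Ax\rangle=0$, then $x=\mathbf Vy$ for some $y$ with $\langle y,Gy\rangle=0$, so $x=0$.

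Let $\mathbf v_t,\mathbf h_t,\bar{\mathbf v},\bar{\mathbf h}\in\mathbb R^p$ collect the values and the means of the $p$ loops. Define
$$\mathcal J=A^{1/2},\qquad g=A^{-1/2}(A\bar{\mathbf v}-\bar{\mathbf h}).$$
Then $\mathcal J(\mathcal J^Tv-g)=A(v-\bar{\mathbf v})+\bar{\mathbf h}$. The identity $A\mathbf V=\mathbf H$ says that this vector equals $(\psi(0,v_1^{(k)}))_k$ at $v=0$, and equals $\mathbf h_t$ at $v=\mathbf v_t$.

By the definition of $\psi$, the iteration (1) with $\eta=\lambda=1$ maps $0$ to $\mathbf v_1$, and maps $\mathbf v_t$ to $\mathbf v_{t+1}$ for every $t\in\mathbb Z_N$. The points $\mathbf v_1,\dots,\mathbf v_N$ are distinct because $\mathbf V$ is injective. Since $\mathcal J$ is invertible, their images under $\mathcal J^T$ are distinct as well. ∎

Finally we treat the complete algorithm.

**Proof 10 (Corollary 1)** The set $\lambda K$ is bounded and $B_\sigma$ is a contraction, so $(f^n)$ and $(g^n)$ are bounded. The constants in Theorem 1 are therefore uniform in $n$. Since $I-\pi_{\lambda K}$ is nonexpansive,
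$$\|f^{n+1}-f^*\|\le L_\sigma\|f^n-f^*\|+\|\lambda\mathcal J^Tv^{q_n}-\pi_{\lambda K}(g^n)\| ,$$
and the positive assertions follow.

For the last assertion, take $\mathcal J$ and $g$ from Theorem 2, with $F(f)=\|f-g\|^2$ and $\sigma=\tau=\eta=1$. Then $g^n=g$ for all $n$. Starting each inner run at zero and choosing $q_n=n+2$ makes $(f^n)_{n\ge1}$ periodic and nonconstant. ∎
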